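\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online ARMA Prediction with a Single Logarithm of Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction of a bounded time series in competition with the best $\mathrm{ARMA}(k,q)$ predictor in hindsight. For the squared loss, independent zero-mean noise and a fixed invertibility margin, Anava, Hazan, Mannor and Shamir obtained regret $O(k\log T+q\log^2T)$. We obtain the optimal regret $O((k+q)\log T)$ on \emph{every} bounded sequence, with no increase in the order of the running time. A second algorithm needs no margin and allows moving average unit roots of any multiplicity. Its regret is $\mathrm{poly}(k,q)\log T$, and its running time is polynomial in $T$ with an exponent that does not depend on the orders. Both results hold for strongly convex losses. Under zero-mean noise we also remove the extra logarithm for exp-concave losses.
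\end{abstract}

\section{Introduction}

The autoregressive moving average (ARMA) model expresses each value of a time series through the last $k$ values and the last $q$ noise terms. The noise is not observed. An ARMA predictor must therefore use its own earlier errors, so that it has infinite memory and its loss is not convex in its coefficients.

Anava, Hazan, Mannor and Shamir \cite{AHMS} showed that one can still compete with such predictors efficiently. They replace the ARMA model by an autoregression on about $k+q\log T$ lags and learn it with the Online Newton Step. Each lag costs $\log T$, and the regret grows as $\log^2T$. The second logarithm can be avoided by exponential weights over a fine grid of coefficients \cite{CL}, but that takes $T^{\Theta(k+q)}$ experts.

We show that it can be avoided efficiently, with no model for the data. Our algorithm does not fit a predictor. It keeps its loss gradients nearly orthogonal to every short linear combination of past signals \emph{and of its own predictions}. The difference between its predictions and those of an ARMA predictor is a sum of such combinations. Their lengths grow linearly, while their norms decay geometrically relative to the norm of the difference itself. Hence only the shortest ones matter for the regret.

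\subsection{Summary of results}

Let $\delta$ be the margin in the assumption $\sum_i|\beta_i|\le1-\delta$ that \cite{AHMS} places on the moving average coefficients.
\begin{itemize}
\item For strongly convex losses and arbitrary bounded sequences we obtain regret $O((k+q/\delta)\log T)$, using $O((k+(q/\delta)\log T)^2)$ operations per round (Theorem~\ref{main}). For fixed $\delta$ this is optimal in $k$, $q$ and $T$, even under i.i.d.\ noise (Theorem~\ref{lower}).
\item With no margin, and with roots allowed on the unit circle, we obtain regret $\mathrm{poly}(k,q)\log T$ in polynomial time, for all orders at once (Theorem~\ref{unit}).
\item The benchmark of \cite{AHMS} has access to the true noise. The bound of Theorem~\ref{main} holds against the best such predictor even when the noise is adversarial (Theorem~\ref{adv}). This comparison was described as impossible in \cite[Section 6]{AHMS}.
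\item Under zero-mean noise, which is the setting of the main theorem of \cite{AHMS}, we obtain expected regret $O(\lambda^{-1}(k+q/\delta)\log T)$ for $\lambda$-exp-concave losses. Against the generating model, a logarithmic bound holds even for convex Lipschitz losses without curvature (Theorem~\ref{stoch}).
\end{itemize}

\subsection{Related work}

Truncation to a long autoregression underlies most regret bounds for ARMA models and Kalman filters \cite{AHMS,KMTM,Ghai,TP}. Wintenberger \cite{Win} competes with each $\mathrm{AR}(p)$ model at a price of $O(p\log T)$, but a moving average part still calls for $p$ of order $\log T$. Pai and Zheng \cite{PZ} prove $O(\log^2T)$ regret against strongly stable recursive predictors under adversarial noise. They allow unbounded signals, which we do not. Polylogarithmic bounds without a stability margin are proved in \cite{RJR,MH}, for data generated by a linear system and under restrictions on the spectrum. In a logistic model, Aggarwal \cite{Agg} shows that $\log^2T$ is the minimax rate for the class of all exponentially decaying filters, which indicates that decay alone cannot give our bounds. We know of no earlier algorithm that is polynomial in $k,q,T$ and has regret linear in $\log T$ against ARMA predictors on arbitrary sequences.

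A single logarithm is classical in two other settings. One is pure autoregression on individual sequences \cite{Vovk,AW,SKF}. The other is a correctly specified stochastic model with the squared loss, where Lai and Wei \cite{LW} and Lai and Ying \cite{LY} prove asymptotic bounds. Regression on one's own residuals is the idea of the extended least squares method analyzed in \cite{LW}. Relaxing its positive real condition by overparameterization goes back at least to \cite{SF}. These are the closest antecedents of our method. The stochastic analyses use that the errors of the comparator are martingale differences, and Lemma~\ref{chain} is what replaces this property.

Our prediction rule is an instance of defensive forecasting \cite{VTS}, and Lemma~\ref{reg} uses the potential of \cite{Vovk,AW}. For chaining in online regression see \cite{GG}. Other borrowed tools are credited where they appear.

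\section{Preliminaries and model}

\subsection{Time series modelling}

An $\mathrm{ARMA}(k,q)$ process with coefficients $(\alpha,\beta)$ and noise $\epsilon_t$ satisfies
\begin{equation}\label{arma}
X_t=\sum_{i=1}^k\alpha_iX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t .
\end{equation}
Throughout, $k,q\ge1$ and $T\ge2$, and $C,c$ denote positive absolute constants that may change from line to line.

A sequence is a vector indexed by $1,\dots,T$. We write $\|v\|$ for its Euclidean norm and $\ip gv=\sum_tg_tv_t$. The letter $z$ denotes both a complex variable and the lag operator, $(zv)_t=v_{t-1}$ with $(zv)_1=0$. Power series in $z$ then act on sequences and commute with each other. For a rational $F$ with no poles in the closed unit disc, let $\|F\|_\infty=\max_{|z|=1}|F(z)|$. By Parseval's identity,
\[
\|Fv\|\le\|F\|_\infty\|v\|,
\]
and the coefficient vector of $F$ has norm at most $\|F\|_\infty$. We put $\alpha(z)=\sum_i\alpha_iz^i$ and $\beta(z)=\sum_i\beta_iz^i$. Initial conditions are encoded by a polynomial $\iota=\sum_{t\ge1}\iota_tz^t$, which we identify with the sequence $(\iota_t)$.

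\subsection{The online setting for ARMA prediction}

In round $t$ the learner predicts $y_t\in[-1,1]$. It then sees $X_t$ and the loss function $\ell_t(\cdot)=\ell_t(X_t,\cdot)$, both of which may depend on its predictions. The ARMA predictor $u=u(\alpha,\beta)$ is defined on any sequence by
\[
u_t=\sum_{i=1}^k\alpha_iX_{t-i}+\sum_{i=1}^q\beta_i(X_{t-i}-u_{t-i}),
\]
where terms with nonpositive index are zero. Equivalently, $(1+\beta(z))u=(\alpha(z)+\beta(z))X$. The regret against a sequence $u$ is
\[
R_T(u)=\sum_{t=1}^T\ell_t(y_t)-\sum_{t=1}^T\ell_t(u_t).
\]

To cover initial conditions and the benchmark of \cite{AHMS}, we use a larger class of comparators. Let $B$ be a real polynomial with no zeros in the closed unit disc, and let $p\ge\max(1,\deg B)$. We call $u$ a \emph{$(p,B)$-filter} if
\[
Bu=NX+\iota
\]
for real polynomials $N,\iota$ of degree at most $p$ that vanish at $0$. Its \emph{gain} is $\|N/B\|_\infty+\|\iota/B\|_\infty$.

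\subsection{Our assumptions}

\begin{enumerate}
\item The signal satisfies $|X_t|\le1$.
\item Each $\ell_t$ is convex and is minimized at $X_t$. Its subgradients on $[-1,1]$ are bounded by a known $L$.
\item The autoregressive coefficients satisfy $|\alpha_i|\le1$.
\item The moving average coefficients satisfy $\sum_i|\beta_i|\le1-\delta$. We also take $k,q,1/\delta\le T$, since our bounds are trivial otherwise.
\end{enumerate}
These correspond to Assumptions 2--5 of \cite{AHMS}, with the added requirement that a correct prediction minimizes the loss. Nothing is assumed about the noise until Section~\ref{sec:stoch}, and Assumption 4 is dropped in Section~\ref{sec:unit}.

The losses are \emph{$\sigma$-strongly convex} if $\ell_t(y)-\sigma y^2/2$ is convex. Comparing subgradients at $\pm1$ then gives $\sigma\le L$. The squared loss has $\sigma=2$ and $L=4$. Running times count operations on real numbers.

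\section{Online time series prediction}

Let $Lg_t$ be a subgradient of $\ell_t$ at $y_t$, chosen to be zero if $y_t=X_t$. Thus $|g_t|\le1$. Moreover $g_t\ge0$ when $y_t=1$, and $g_t\le0$ when $y_t=-1$. Our aim is to bound $\ip g{y-u}$ by a small multiple of $\|y-u\|+1$ for every comparator $u$.

\subsection{Tests and algorithm parameters}\label{sec:params}

A \emph{test} announces, before round $t$, a continuous function $\pi_t:[-1,1]\to[-\frac12,\frac12]$, called its bet. Its \emph{wealth} is $U_t=\prod_{s\le t}(1+g_s\pi_s(y_s))$, with $U_0=1$.

Let $\phi_t(y)\in\mathbb R^d$ be a feature vector that depends on the past and is affine in the candidate prediction $y$. Put
\[
A_t=I+\sum_{i\le t}\phi_i(y_i)\phi_i(y_i)^\top,\qquad s_t=\sum_{i\le t}g_i\phi_i(y_i).
\]
The \emph{regression test} with these features bets
\[
\pi_t(y)=\frac12\,\mathrm{clip}_{[-1,1]}\left(\frac{\phi_t(y)^\top A_{t-1}^{-1}s_{t-1}}{1+\phi_t(y)^\top A_{t-1}^{-1}\phi_t(y)}\right).
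\]
Given a scale $S\ge T$, the \emph{lag test of order $n$} is the regression test with the $3n+1$ features
\begin{equation}\label{features}
\phi_t(y)=S\cdot\big(y,\ y_{t-1},\dots,y_{t-n},\ X_{t-1},\dots,X_{t-n},\ \mathbf 1_{t=1},\dots,\mathbf 1_{t=n}\big).
\end{equation}
Features with nonpositive time index are zero.

The complexity of a comparator is measured by the degree needed to invert $B$ to \emph{constant} accuracy:
\[
\tau(B)=\min\big\{\deg(WB):\ W\text{ a real polynomial},\ \|1-WB\|_\infty\le\tfrac12\big\}.
\]
Besides $S$, the algorithm takes a window $m\le S$ that is a power of two. The \emph{default parameters} are $S=T^6$ and the least power of two $m\ge k+2q+q\lceil1/\delta\rceil\lceil\log_2T\rceil$.

\subsection{ARMA Defensive Forecasting (ARMA-DF)}

ARMA-DF is Algorithm~\ref{alg} run with the lag tests of orders $1,2,4,\dots,m$.

\begin{algorithm}[h]
\caption{Defensive forecasting with $J$ tests}\label{alg}
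\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Let $F_t(y)=\frac1J\sum_{j=1}^JU^j_{t-1}\pi^j_t(y)$.
\STATE If $F_t(1)\le0$, set $y_t=1$. Otherwise, if $F_t(-1)\ge0$, set $y_t=-1$.
\STATE In the remaining case, find $y_t\in[-1,1]$ with $|F_t(y_t)|\le1/T$ by bisection.
\STATE Predict $y_t$, observe $X_t$ and $g_t$, and update the tests and their wealths.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let Assumptions 1--2 hold with $\sigma$-strongly convex losses. On every sequence, ARMA-DF satisfies
\[
R_T(u)\le C\,\frac{L^2}{\sigma}\,(p+\tau(B))\log S
\]
simultaneously for all $(p,B)$-filters $u$ with gain at most $S$ and $p+\tau(B)\lceil\log_2T\rceil\le m$. In particular, with the default parameters it uses $O(m^2)$ operations per round, and
\begin{equation}\label{mainbound}
\sum_{t=1}^T\ell_t(y_t)-\min_{\alpha,\beta}\sum_{t=1}^T\ell_t\big(u_t(\alpha,\beta)\big)\le C\,\frac{L^2}{\sigma}\Big(k+\frac q\delta\Big)\log T,
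\end{equation}
where the minimum is over all coefficients satisfying Assumptions 3--4.
\end{theorem}

\noindent\textbf{Remark.} The window does not appear in the regret. Overestimating $k$, $q$ or $1/\delta$ costs only running time.

\begin{proof}
We first obtain near-orthogonality to short combinations, then extend it to recursive filters, and finally use curvature. The lemmas are proved afterwards.

\textbf{Step 1.} In each of the three cases of the algorithm, $g_tF_t(y_t)\le1/T$. This quantity is the increase of the average wealth in round $t$. Hence the average wealth never exceeds $2$, and
\begin{equation}\label{wealth}
U_T^j\le2J\quad\text{for every test }j.
\end{equation}
Let $P,Q,\iota$ be real polynomials of degree at most $n$, where $1\le n\le m$ and $Q(0)=\iota(0)=0$. The sequence $v=Py+QX+\iota$ is a fixed linear combination of the features of a lag test of order less than $2n$. Lemma~\ref{reg} gives
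\begin{equation}\label{short}
|\ip gv|\le C\sqrt{n\log S}\,\Big(\|v\|+\frac{\|P\|_\infty+\|Q\|_\infty+\|\iota\|_\infty}{S}\Big).
\end{equation}

\textbf{Step 2.} Let $u$ be a filter as in the statement. Then $B(y-u)=By-NX-\iota$. Lemma~\ref{chain} applies with $\Gamma\le1+S$ and gives
\begin{equation}\label{target}
\ip g{y-u}\le K(\|y-u\|+1)
\end{equation}
with $K=C\sqrt{(p+\tau(B))\log S}$.

\textbf{Step 3.} Whenever \eqref{target} holds with $K\ge1$, strong convexity and $\sigma\le L$ imply
\begin{equation}\label{curv}
R_T(u)\le LK(\|y-u\|+1)-\frac\sigma2\|y-u\|^2\le\frac{L^2K^2}{2\sigma}+LK\le\frac{2L^2K^2}{\sigma}.
\end{equation}
This proves the first claim. Under Assumptions 3--4, $u(\alpha,\beta)$ is a $(\max(k,q),1+\beta(z))$-filter with gain at most $(k+1)/\delta\le T^6$. Lemma~\ref{tau} now gives \eqref{mainbound}.

For the running time, each bet is a clipped ratio of an affine function to a quadratic that is at least $1$. For the test of order $n$, their coefficients take $O(n^2)$ operations by the Sherman--Morrison formula, and they are bounded by a fixed power of $S$. So $F_t$ has Lipschitz constant $S^{O(1)}$, and bisection needs $O(\log S)$ evaluations of cost $O(\log m)$ each. With the default parameters the total is $O(m^2)$.
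\end{proof}

\begin{lemma}\label{reg}
Consider a regression test with $d$ features, each bounded in absolute value by $\Phi$. For every $w\in\mathbb R^d$, the sequence $v_t=w^\top\phi_t(y_t)$ satisfies
\[
|\ip gv|\le\big(d\log(1+T\Phi^2)+4\log U_T\big)^{1/2}\,(\|v\|+\|w\|).
\]
\end{lemma}

\begin{proof}
Let $V_t=s_t^\top A_t^{-1}s_t$. Fix $t$ and write $\phi=\phi_t(y_t)$, $\pi=\pi_t(y_t)$, $a=\phi^\top A_{t-1}^{-1}s_{t-1}$, $b=\phi^\top A_{t-1}^{-1}\phi$ and $x=a/(1+b)$. The Sherman--Morrison formula gives
\[
V_t-V_{t-1}=\frac{2g_ta-a^2+g_t^2b}{1+b}\le2g_tx-x^2+\log(1+b).
\]
Since $|g_t|\le1$, clipping $x$ to $[-1,1]$ cannot decrease $2g_tx-x^2=g_t^2-(g_t-x)^2$. The clipped value is $2\pi$. Using $\xi-\xi^2\le\log(1+\xi)$ for $|\xi|\le\frac12$, we get
\[
2g_tx-x^2\le4(g_t\pi-\pi^2)\le4\log(1+g_t\pi).
\]
Also $1+b=\det A_t/\det A_{t-1}$. Summing over $t$ yields $V_T\le4\log U_T+\log\det A_T$, and $\log\det A_T\le d\log(1+T\Phi^2)$. Finally,
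\[
\ip gv^2=(w^\top s_T)^2\le V_T\,w^\top A_Tw=V_T(\|w\|^2+\|v\|^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{chain}
Suppose that \eqref{short} holds for all $n\le m$. Let $Bv=Py+QX+\iota$, where $P,Q,\iota$ have degree at most $p$, $Q(0)=\iota(0)=0$, and $p+\tau(B)\lceil\log_2T\rceil\le m$. Put $\Gamma=\|P/B\|_\infty+\|Q/B\|_\infty+\|\iota/B\|_\infty$. Then
\[
|\ip gv|\le C\sqrt{(p+\tau(B))\log S}\,\big(\|v\|+\Gamma/S\big).
\]
\end{lemma}

\begin{proof}
Let $W$ attain $\tau=\tau(B)$, and put $R=1-WB$ and $j_0=\lceil\log_2T\rceil$. Then
\[
v=\sum_{j=0}^{j_0-1}v^{(j)}+R^{j_0}v,\qquad v^{(j)}=R^j(1-R)v=R^jW(Py+QX+\iota).
\]
The first expression for $v^{(j)}$ shows that $\|v^{(j)}\|\le2^{1-j}\|v\|$. The second shows that $v^{(j)}$ has the form required in \eqref{short}, with degree at most $p+(j+1)\tau\le m$. Since $R^jW=R^j(1-R)/B$, the sup norms of its three polynomials sum to at most $2^{1-j}\Gamma$. Therefore
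\[
\sum_{j<j_0}|\ip g{v^{(j)}}|\le C\sqrt{(p+\tau)\log S}\,(\|v\|+\Gamma/S)\sum_{j\ge0}2^{-j}\sqrt{j+1},
\]
and the series converges. The remainder satisfies $|\ip g{R^{j_0}v}|\le\sqrt T\,2^{-j_0}\|v\|\le\|v\|$.
\end{proof}

\begin{lemma}\label{tau}
Let $B=1+\beta(z)=\prod_{l=1}^q(1-b_lz)$. If $\sum_i|\beta_i|\le1-\delta$, then $\tau(B)\le q\lceil1/\delta\rceil$. If instead $\max_l|b_l|\le1-\delta$, then $\tau(B)\le(3q+1)\lceil2/\delta\rceil$.
\end{lemma}

\begin{proof}
In the first case take $WB=1-(-\beta(z))^{\lceil1/\delta\rceil}$, whose distance from $1$ is at most $1/e$.

In the second case let $\nu=\lceil2/\delta\rceil$ and $B_\nu(x)=\prod_l(1-b_l^\nu x)$. This polynomial is real, and $B$ divides $B_\nu(z^\nu)$. As $|b_l^\nu|\le\frac14$, we have $|B_\nu|\ge2^{-q}$ for $|x|\le2$. So the $j$th Taylor coefficient of $1/B_\nu$ is at most $2^{q-j}$ in modulus. Let $W_0$ be the Taylor polynomial of degree $2q+1$. Then $\|1-W_0B_\nu\|_\infty\le\|B_\nu\|_\infty2^{-q-1}\le\frac12$. Take $WB=W_0(z^\nu)B_\nu(z^\nu)$.
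\end{proof}

\subsection{Prediction without a margin (ARMA-DF$^+$)}\label{sec:unit}

When $B$ has a root on the unit circle, no $W$ satisfies $\|1-WB\|_\infty<1$. Testing each possible denominator separately would take $T^{\Omega(q)}$ tests. We show that denominators with only \emph{three distinct roots} suffice, whatever $q$ is. Define
\[
\mathcal G=\{b\in T^{-3}(\mathbb Z+\mathrm i\mathbb Z):|b|<1\},\qquad
\mathcal A=\{(1-\tfrac12|b-b'|)\,b:\ b,b'\in\mathcal G\}.
\]
Every point of the closed unit disc is within $2T^{-3}$ of $\mathcal G$, and $1-|b|\ge T^{-6}/2$ on $\mathcal G$. For $a,a'\in\mathcal A$, $w\in\mathcal G$ and $1\le n\le T$, let
\begin{equation}\label{den}
D(z)=(1-az)^n(1-a'z)^n(1-wz).
\end{equation}
To each such tuple we attach a regression test. Its features in round $t$ are the real and imaginary parts of the $t$th entries of
\[
T^{14n}\,\frac{z^j}{D}\,y\quad(0\le j\le5n),\qquad T^{14n}\,\frac{z^j}{D}\,X\quad(1\le j\le5n),
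\]
with the candidate prediction in place of $y_t$. Each linear factor of $D$ enlarges the maximal entry by a factor of at most $T$, so the features are bounded by $T^{17n}$.

ARMA-DF$^+$ is Algorithm~\ref{alg} run with these tests. There are $O(T^{31})$ tests, each of dimension $O(T)$, and bisection takes $O(T\log T)$ steps. The running time is thus a fixed polynomial in $T$. The orders $k$ and $q$ are not inputs.

\begin{theorem}\label{unit}
Let Assumptions 1--2 hold with $\sigma$-strongly convex losses. On every sequence, ARMA-DF$^+$ satisfies
\[
R_T(u(\alpha,\beta))\le C\,\frac{L^2}{\sigma}\,(k+q)^{42}\log T
\]
simultaneously for all $k,q$, all $\alpha\in[-1,1]^k$, and all $\beta\in\mathbb R^q$ such that $1+\beta(z)$ has no zeros in the open unit disc.
\end{theorem}

\noindent\textbf{Remark.} We have not tried to optimize the exponents, and this algorithm is not practical. The point is that the regret is linear in $\log T$ while the exponent of the running time is absolute.

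\begin{proof}
Let $n=k+n_0$, where $n_0$ is given by Lemma~\ref{partition} and satisfies $q\le n_0\le Cq^5$. The regret is always at most $2LT$, so we may assume $n\le T$. By \eqref{curv}, it suffices to prove \eqref{target} with $K=C(k+q)^{21}\sqrt{\log T}$.

\textbf{Step 1: rounding the roots.} Write $1+\beta(z)=\prod_l(1-b_l^\circ z)$ with $|b_l^\circ|\le1$, and choose $b_l\in\mathcal G$ within $2T^{-3}$ of $b_l^\circ$. Put $B=\prod_l(1-b_lz)$, $N=\alpha(z)+\beta(z)$ and $\tilde u=(N/B)X$. These may be complex. With $u=u(\alpha,\beta)$,
\[
\tilde u=\prod_{l=1}^q\Big(1+\frac{(b_l-b_l^\circ)z}{1-b_lz}\Big)u .
\]
The operator $z/(1-b_lz)$ has norm at most $T$ on $\mathbb C^T$. Since $q\le T$ and $\|u\|\le\|y-u\|+\sqrt T$,
\[
\|\tilde u-u\|\le\big((1+2T^{-2})^q-1\big)\|u\|\le\frac4T\|u\|\le\frac{4(\|y-u\|+1)}{\sqrt T}.
\]
As $\|g\|\le\sqrt T$, it is enough to prove $|\ip gv|\le K(\|v\|+1)$ for $v=y-\tilde u$.

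\textbf{Step 2: the pieces that are tested.} Take the decomposition $1=\sum_eh_e\theta_e$ of Lemma~\ref{partition}, and fix $e$. For $|w|<1$ let
\[
\kappa_w(z)=\frac{(1-|w|^2)z^2}{1-wz},\qquad\text{so that}\quad\|\kappa_w\|_\infty\le2 .
\]
Let $\kappa=\kappa_w$ with $w\in\mathcal G$, or let $\kappa\in\{1,z\}$ and $w=0$. Let $D$ be \eqref{den} for the tuple $(a_e,a_e',w,n)$. By Lemma~\ref{partition}, $P=\kappa\theta_eD$ is a polynomial of degree at most $2n+2$ that is divisible by $B$. So $Q=-PN/B$ is a polynomial of degree at most $5n$ with $Q(0)=0$, and
\[
\kappa\theta_ev=\frac PD\,y+\frac QD\,X .
\]
We have $\|P\|_\infty\le4^{n+1}$ and $\|Q\|_\infty\le4^{n+1}(k+2^q)(2T^6)^q$, and their sum is at most $T^{14n}$. Thus the real and imaginary parts of $\kappa\theta_ev$ are combinations of the features of one test, with coefficient vectors of norm at most $1$. Lemma~\ref{reg} and \eqref{wealth} give
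\begin{equation}\label{piece}
|\ip g{\kappa\theta_ev}|\le Cn\sqrt{\log T}\,(\|v\|+1).
\end{equation}
The coefficient $(1-|w|^2)w^j$ of $\kappa_w$ is $(j+2)$-Lipschitz in $w$. Hence $w\mapsto\kappa_w$ is $2T^2$-Lipschitz in the operator norm on $\mathbb C^T$. Rounding $w$ to $\mathcal G$ therefore changes $\ip g{\kappa_w\theta_ev}$ by at most $4\|v\|$, and \eqref{piece} holds for all $|w|<1$.

\textbf{Step 3: reassembly.} Apply Lemma~\ref{mult} to $h_e$ and the sequence $\theta_ev$, and sum over the $q^2$ values of $e$:
\[
|\ip gv|\le\sum_e|\ip g{h_e\theta_ev}|\le Cq^2\cdot q^{14}\cdot n\sqrt{\log T}\,(\|v\|+1).
\]
Since $n\le C(k+q)^5$, this is the required bound.
\end{proof}

\begin{lemma}\label{partition}
For each $q$ there is an integer $n_0$, with $q\le n_0\le Cq^5$, such that the following holds. Let $B=\prod_{l=1}^q(1-b_lz)$ with all $b_l\in\mathcal G$. Then for $e=1,\dots,q^2$ there are points $a_e,a_e'\in\mathcal A$ and rational functions $\theta_e,h_e$ without poles in the closed unit disc such that
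\begin{enumerate}
\item[(i)] $\sum_eh_e\theta_e=1$, with $\|\theta_e\|_\infty\le1$, $\|h_e\|_\infty\le4$ and $\deg h_e\le Cq^7$;
\item[(ii)] for $n\ge n_0$, the function $\theta_e\cdot(1-a_ez)^n(1-a_e'z)^n$ is a polynomial of degree at most $2n$ that is divisible by $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\rho<1$ let $\Lambda_\rho(x)=(1-x)/(1-\rho x)$. It maps the closed unit disc onto the disc with diameter $[0,2/(1+\rho)]$. So for $|x|\le1$,
\begin{equation}\label{mob}
|\Lambda_\rho(x)|\le\frac2{1+\rho},\qquad1-\Lambda_\rho(x)=\frac{(1-\rho)x}{1-\rho x},\qquad|1-\rho x|\ge\max\Big(1-\rho,\frac{|1-x|}2\Big).
\end{equation}

\emph{A polynomial with a narrow dip.} Take $1-\rho=cq^{-3}$, and an integer $\nu\le Cq^4$ with $\rho^\nu\le1-\rho$. Then
\[
\chi(x)=\frac{1+\rho}{2(1+\rho^\nu)}\,\Lambda_\rho(x)\big(1-(\rho x)^\nu\big)
\]
is a polynomial of degree $\nu$ with $\chi(1)=0$ and $\|\chi\|_\infty\le1$. If $c$ is small enough, \eqref{mob} gives
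\begin{equation}\label{dip}
|1-\chi(x)|\le\frac1{4q^3}\qquad\text{whenever }|x|\le1\text{ and }|1-x|\ge\tfrac18 .
\end{equation}

\emph{The functions $\theta_e$.} For $|a|,|b|<1$ define
\[
\zeta_{a,b}(z)=\frac{b-a}{1-\bar ab}\cdot\frac{z-\bar a}{1-az},\qquad\text{so that}\qquad
1-\zeta_{a,b}(z)=\frac{(1-|a|^2)(1-bz)}{(1-\bar ab)(1-az)} .
\]
We have $|\zeta_{a,b}|\le1$ on the closed disc. Since $\chi(1)=0$, the function $(1-az)^\nu\chi(\zeta_{a,b}(z))$ is a polynomial of degree at most $\nu$ that is divisible by $1-bz$.

Let $e$ range over the pairs $(i,j)\in\{1,\dots,q\}^2$, in any fixed order. Given $e=(i,j)$, put $d_l=|b_l-b_i|/2$. Let $d'$ be the least $d_l$ exceeding $d_j$, or $d'=d_j$ if there is none. Set $a_e=(1-d_j)b_i$, $a_e'=(1-d')b_i$, and
\[
\theta_e=\prod_{l:\,d_l\le d_j}\chi(\zeta_{a_e,b_l})\prod_{l:\,d_l>d_j}\chi(\zeta_{a_e',b_l}).
\]
Then $\|\theta_e\|_\infty\le1$ and $\deg\theta_e\le q\nu$, and (ii) holds with $n_0=q\nu$.

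\emph{At each point of the circle, some $\theta_e$ is close to $1$.} Fix $|z|=1$. Let $\omega_l=|1-b_lz|>0$, and choose $i$ minimizing $\omega_i$. Since $2d_l\le\omega_l+\omega_i$, we have $\omega_l\ge\max(\omega_i,d_l)$. Choose $j$ so that $d_j$ is the largest $d_l$ not exceeding $\omega_i$; it exists because $d_i=0$. For $e=(i,j)$, the $l$th factor of $\theta_e$ uses a point $a=(1-s)b_i$ where
\[
\text{either}\quad d_l\le s\le\omega_i\quad\text{or}\quad\omega_i\le s\le d_l .
\]
We claim that $|1-\zeta_{a,b_l}(z)|\ge\frac18$. If $s=0$, then $a=b_l$ and $\zeta_{a,b_l}=0$. Otherwise put $\eta=1-|a|^2\ge s$. Then $|1-az|\le\omega_i+s$ and
\[
|1-\bar ab_l|\le\eta+|a-b_l|\le\eta+s+2d_l\le2(\eta+d_l).
\]
Consequently
\[
|1-\zeta_{a,b_l}(z)|\ge\frac{\eta\,\omega_l}{2(\eta+d_l)(\omega_i+s)}\ge\frac{s\max(\omega_i,d_l)}{2(s+d_l)(\omega_i+s)}\ge\frac18 ,
\]
because the last denominator is at most $8s\omega_i$ in the first case and at most $8sd_l$ in the second. By \eqref{dip}, $|1-\theta_e(z)|\le1/(4q^2)$.

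\emph{The functions $h_e$.} Let $M=q^2$, $\varrho=1-1/M$ and $E=\prod_e\Lambda_\varrho(\theta_e)$. By \eqref{mob}, any subproduct is bounded by $(1-\frac1{2M})^{-M}\le2$. At each point of the circle, one factor is at most $M\cdot\frac1{4M}=\frac14$ in modulus. So $|E|\le\frac12$ on the circle, and hence on the disc. Define
\[
h_e=\frac1{1-E}\cdot\frac{1-\varrho}{1-\varrho\theta_e}\prod_{e'<e}\Lambda_\varrho(\theta_{e'}).
\]
By the middle identity in \eqref{mob}, the sum $\sum_e(1-E)h_e\theta_e$ telescopes to $1-E$. Thus $\sum_eh_e\theta_e=1$. Also $\|h_e\|_\infty\le2\cdot1\cdot2$ and $\deg h_e\le2Mq\nu\le Cq^7$.
\end{proof}

The last lemma is a weak form of known facts: Peller's Besov-norm estimate for rational functions \cite{Peller}, and the atomic decomposition of the minimal M\"obius invariant space \cite{AFP}. We include a short proof.

\begin{lemma}\label{mult}
Let $h$ be rational of degree at most $d\ge1$, without poles in the closed unit disc. For all sequences $g,v$,
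\[
|\ip g{hv}|\le Cd^2\|h\|_\infty\sup_\kappa|\ip g{\kappa v}|,
\]
where $\kappa$ ranges over $1$, $z$ and the functions $\kappa_w$ with $|w|<1$.
\end{lemma}

\begin{proof}
Scale so that $\|h\|_\infty=\frac12$. Let $dA$ be normalized area measure on the disc. Comparing Taylor coefficients shows that
\[
h(z)=h(0)+h'(0)z+\int h''(w)\,\kappa_{\bar w}(z)\,dA(w).
\]
As $|h(0)|,|h'(0)|\le\frac12$, it suffices to prove $\int|h''|\,dA\le Cd^2$.

A Blaschke factor $\varphi(z)=(z-a)/(1-\bar az)$ satisfies $\int|\varphi'|^2dA=1$ and
\[
\int|\varphi''|\,dA\le2(1-|a|^2)\int|1-\bar az|^{-3}dA\le C.
\]
By the product rule and Cauchy--Schwarz, a product $H$ of at most $d$ such factors has $\int|H''|\,dA\le Cd+d^2$.

It remains to write $h$ as an average of such products. Let $h=P/Q$ in lowest terms, and put $P^*(z)=z^d\overline{P(1/\bar z)}$, and likewise $Q^*$. On the circle $|P^*|=|P|$, so $|P^*/Q|\le\frac12$ on the closed disc. Hence
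\[
H_\xi(z)=\frac{P+\xi Q^*}{Q+\xi P^*}
\]
is analytic for $|z|,|\xi|\le1$. For $|\xi|=1$ it has modulus $1$ on the circle, since $(P+\xi Q^*)^*=\bar\xi(Q+\xi P^*)$. It is therefore a Blaschke product of degree at most $d$, up to a unimodular constant. By the mean value property, $h=H_0$ is the average of $H_\xi$ over $|\xi|=1$.
\end{proof}

\section{Additional results}

We now turn to the benchmark of \cite{AHMS}, and then to a lower bound. Let the signal be generated by \eqref{arma} with coefficients $(\alpha',\beta')$ satisfying Assumptions 3--4. For $t\le0$ the values are arbitrary and hidden, subject to $|X_t|\le1$ and $|\epsilon_t|\le2$. The comparators use the true noise:
\[
\tilde X_t(\alpha,\beta)=\sum_{i=1}^k\alpha_iX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i},\qquad(\alpha,\beta)\in\Theta=\Big\{\max_i|\alpha_i|\le1,\ \sum_i|\beta_i|\le1\Big\}.
\]
Write $\mu=\tilde X(\alpha',\beta')=X-\epsilon$ and $B'=1+\beta'(z)$. Primes here label the generating model and are not derivatives.

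\subsection{Adversarial noise}

\begin{theorem}\label{adv}
Let Assumptions 1--2 hold with $\sigma$-strongly convex losses. For arbitrary noise, ARMA-DF with the default parameters satisfies
\[
\max_{(\alpha,\beta)\in\Theta}R_T\big(\tilde X(\alpha,\beta)\big)\le C\,\frac{L^2}\sigma\Big(k+\frac q\delta\Big)\log T .
\]
\end{theorem}

\begin{proof}
Let $N=\alpha(z)+\beta(z)$, and let $\iota$ collect the terms of $\tilde X=\tilde X(\alpha,\beta)$ that have nonpositive time index. Then $\deg\iota\le\max(k,q)$ and $|\iota_t|\le k+2$, so $\|N\|_\infty+\|\iota\|_\infty\le4T^2$. Since $\epsilon=X-\mu$, we have $\tilde X=NX-\beta(z)\mu+\iota$. For the generating coefficients this reads
\begin{equation}\label{mu}
B'\mu=N'X+\iota'.
\end{equation}
Substituting,
\[
B'\tilde X=\big(B'N-\beta(z)N'\big)X+\big(B'\iota-\beta(z)\iota'\big).
\]
Thus $\tilde X$ is a $(k+2q,B')$-filter with gain at most $4T^2(1+1/\delta)\le T^6$. Apply Theorem~\ref{main} and Lemma~\ref{tau}.
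\end{proof}

\subsection{Exp-concave and convex losses}\label{sec:stoch}

Suppose now that $\epsilon_t$ has mean zero given the past. This is weaker than the independence assumed in \cite{AHMS}. Then $\mu_t$ is the conditional mean of $X_t$, so $|\mu_t|\le1$, $|\epsilon_t|\le2$ and $|\tilde X_t(\alpha,\beta)|\le k+2$.

We use two stages, both with the default parameters. The first runs ARMA-DF on the \emph{squared} loss; call its predictions $r_t$. The second produces $y_t$ by running ARMA-DF on the actual losses, with three changes.
\begin{enumerate}
\item The features \eqref{features} contain $r_t,\dots,r_{t-n}$ in place of $y,\dots,y_{t-n}$.
\item The term $y-r_t$ is added to $F_t(y)$.
\item One more test is included, modelled on the surrogate losses of MetaGrad \cite{EK}. Let
\[
\psi_t=(X_{t-1},\dots,X_{t-k},\ X_{t-1}-r_{t-1},\dots,X_{t-q}-r_{t-q}),\qquad x_t(w)=\frac{g_t(y_t-w^\top\psi_t)}{16(k+1)},
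\]
and $f_t=x_t^2-x_t$. Let $w_t$ minimize $G_{t-1}(w)=\|w\|^2+\sum_{s<t}f_s(w)$ over $\Theta$. The bet is $(y-w_t^\top\psi_t)/(16(k+1))$, which lies in $[-\frac18,\frac18]$.
\end{enumerate}
A round costs $O(m^2)$ operations and one convex quadratic minimization over $\Theta$.

\begin{theorem}\label{stoch}
Let Assumptions 1--2 hold, and let the noise have conditional mean zero. The two-stage algorithm satisfies
\[
\E\,R_T(\mu)\le CL\Big(k+\frac q\delta\Big)\log T .
\]
If moreover $e^{-\lambda\ell_t}$ is concave on $[-k-2,k+2]$ for all $t$, then $L=1/(\lambda(k+1))$ is a valid choice, and with it
\[
\E\max_{(\alpha,\beta)\in\Theta}R_T\big(\tilde X(\alpha,\beta)\big)\le\frac C\lambda\Big(k+\frac q\delta\Big)\log T .
\]
\end{theorem}

\begin{proof}
Put $Z=(k+q/\delta)\log T$ and $\Delta=r-\mu$. The expected squared-loss regret of $r$ against $\mu$ equals $\E\|\Delta\|^2$. By Theorem~\ref{adv}, $\E\|\Delta\|^2\le CZ$.

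\textbf{Step 1.} In the second stage, $g_tF_t(y_t)\le1/T$ is the increment of the average wealth plus $g_t(y_t-r_t)$. Hence
\[
\frac1J\sum_jU_T^j+\ip g{y-r}\le2 .
\]
It follows that $\ip g{y-r}\le2$ and $U_T^j\le3TJ$. So \eqref{short} and Lemma~\ref{chain} hold with $r$ in place of $y$. By \eqref{mu}, $B'\Delta=B'r-N'X-\iota'$. The lemma, with $p=k+2q$, gives for all $(\alpha,\beta)\in\Theta$
\begin{equation}\label{Delta}
|\ip g\Delta|+|\ip g{\beta(z)\Delta}|\le C\sqrt Z(\|\Delta\|+1)\le C(Z+\|\Delta\|^2).
\end{equation}
By convexity $R_T(\mu)\le L\ip g{y-r}+L\ip g\Delta$. Taking expectations proves the first claim.

\textbf{Step 2.} We bound the surrogate losses. Let $a_t=g_t\psi_t/(16(k+1))$ and $H_t=I+\sum_{s\le t}a_sa_s^\top$. For $w\in\Theta$ put $d=w-w_t$. Optimality of $w_t$ gives $G_{t-1}(w)\ge G_{t-1}(w_t)+d^\top H_{t-1}d$. Also
\[
f_t(w)=f_t(w_t)+(1-2x_t(w_t))\,a_t^\top d+(a_t^\top d)^2,\qquad|1-2x_t(w_t)|\le2 .
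\]
Adding these and minimizing over $d$ gives $\min_\Theta G_t\ge\min_\Theta G_{t-1}+f_t(w_t)-a_t^\top H_t^{-1}a_t$. Now $\sum_ta_t^\top H_t^{-1}a_t\le\log\det H_T$, and the log-wealth of the added test is at least $-\sum_tf_t(w_t)$. Therefore, for every $w\in\Theta$,
\begin{equation}\label{sur}
-\sum_tf_t(w)\le\|w\|^2+\log\det H_T+\log(3TJ)\le CZ .
\end{equation}

\textbf{Step 3.} Let $h$ be a subgradient of $\ell_t$ at $y\in[-1,1]$. For $|u|\le k+2$, concavity gives
\[
0<e^{-\lambda\ell_t(u)}\le e^{-\lambda\ell_t(y)}(1+\xi),\qquad\xi=\lambda h(y-u).
\]
Taking $u=y\pm(k+1)$ shows that $\lambda|h|\le1/(k+1)$, as claimed. Thus $-1<\xi\le2$, and
\[
\lambda(\ell_t(y)-\ell_t(u))\le\log(1+\xi)\le\xi-\xi^2/8 .
\]
Apply this with $y=y_t$ and $u=\tilde X_t(w)$, where $w=(\alpha,\beta)$. With $\iota$ as in the proof of Theorem~\ref{adv}, we have $\tilde X_t(w)-w^\top\psi_t=(\beta(z)\Delta+\iota)_t$. Hence $\xi=16x_t(w)-e_t$, where $e_t=g_t(\beta(z)\Delta+\iota)_t/(k+1)$. Since $\xi^2\ge128x_t(w)^2-e_t^2$,
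\[
\lambda R_T(\tilde X(w))\le-16\sum_tf_t(w)+\sum_t\big(e_t^2/8-e_t\big).
\]
The sequence $\iota/(k+1)$ has at most $k+q$ nonzero entries, each bounded by $2$, and $\|\beta(z)\Delta\|\le\|\Delta\|$. By \eqref{Delta} and \eqref{sur}, the right side is at most $C(Z+\|\Delta\|^2)$, uniformly in $w$. Take expectations.
\end{proof}

\subsection{Application to the squared loss, and optimality}

For the squared loss and fixed $\delta$, Theorems~\ref{main} and~\ref{adv} give regret $O((k+q)\log T)$. Lower bounds of this order are classical for Gaussian models \cite{Ris} and for linear prediction of individual sequences \cite{SKF}. We verify that one holds within the bounded model used here, by the van Trees argument \cite{GL}.

\begin{theorem}\label{lower}
Let $d=\max(k,q)$ and $T\ge(2d)^3$. For every algorithm there is an $\mathrm{ARMA}(k,q)$ process with i.i.d.\ zero-mean noise, zero initial values, $|X_t|<1$ and $\sum_i|\alpha_i'|+\sum_i|\beta_i'|\le\frac14$, for which the squared loss gives
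\[
\E\,R_T(\mu)\ge c\,(k+q)\log T .
\]
Here $\mu=u(\alpha',\beta')=\tilde X(\alpha',\beta')$, so the bound applies to both benchmarks.
\end{theorem}

\begin{proof}
Let the noise have density $f(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and let $\varsigma^2$ be its variance. This density is $C^1$ on $\mathbb R$ and has finite Fisher information. Draw $\theta\in\mathbb R^d$ with independent coordinates, each distributed as $\epsilon_1/(2d)$. Use $\theta$ as the autoregressive coefficients if $k\ge q$, and as the moving average coefficients otherwise. Set the other coefficients to zero. Then $|X_t|\le\frac23$. We bound the regret averaged over $\theta$, so we may take the algorithm to be deterministic.

View $\epsilon$ and $\mu$ as functions of $(\theta,X)$. Then
\[
\partial_{\theta_i}\mu_t=-\partial_{\theta_i}\epsilon_t=\xi_{t-i},
\]
where $\xi=(1-\theta(z))^{-1}\epsilon$ in the autoregressive case and $\xi=(1+\theta(z))^{-1}\epsilon$ in the other. In both cases $|\xi_s|\le1$ and $\E[\epsilon_s\xi_s]=\varsigma^2$.

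Fix $t>d$. Let $p$ be the joint density of $(\theta,X_1,\dots,X_{t-1})$, and let $p_0$ be the prior. The score is
\[
V=\nabla_\theta\log p=\nabla\log p_0(\theta)-\sum_{s<t}\frac{f'}{f}(\epsilon_s)\,(\xi_{s-1},\dots,\xi_{s-d}).
\]
Let $\eta=(\epsilon_{t-1},\dots,\epsilon_{t-d})$. The vector field $(y_t-\mu_t)\eta p$ is $C^1$ and compactly supported in $\theta$, so its divergence integrates to zero. This gives
\[
\E\big[(y_t-\mu_t)(\eta^\top V+\mathrm{div}_\theta\,\eta)\big]=\E[\eta^\top\nabla_\theta\mu_t]=d\varsigma^2 .
\]
Here $|\mathrm{div}_\theta\,\eta|\le d$. Split $V=V_1+V_2$, where $V_2$ holds the terms with $s\ge t-d$. The terms of $V$ are martingale differences, so $\E\|V_1\|^2\le C(d^3+dt)$ and $\E\|V_2\|^2\le Cd^2$. Since $V_1$ is independent of $\eta$, we have $\E(\eta^\top V_1)^2=\varsigma^2\E\|V_1\|^2$. Also $\E(\eta^\top V_2)^2\le d\,\E\|V_2\|^2$. By Cauchy--Schwarz,
\[
\E(y_t-\mu_t)^2\ge\frac{cd}{t+d^2}.
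\]
The expected regret is $\sum_t\E(y_t-\mu_t)^2\ge cd\log(T/(3d^2))\ge\frac c3\,d\log T$.
\end{proof}

\section{Conclusion and discussion}

The second logarithm in efficient ARMA prediction is a cost of truncation, and it can be removed without any assumption on the noise. When the learner's own predictions are among the tested features, the regret depends on the degree needed to invert the moving average polynomial to accuracy $\frac12$, where truncation needs accuracy $1/T$. With a fixed margin this gives the minimax rate at the computational cost of the truncation method. Without a margin, the dependence on $T$ remains optimal.

Three questions are left open. First, can regret $O((k+q)\log T)$ with an absolute constant be attained in polynomial time without a margin? Theorem~\ref{main} pays a factor $1/\delta$, and Theorem~\ref{unit} pays a large power of $k+q$. Second, our results for arbitrary sequences need strong convexity. Under exp-concavity alone the natural norm has time-varying weights, for which the filters $R^j$ in Lemma~\ref{chain} need not be contractions. Third, we have treated bounded signals only, and it would be useful to extend the method to integrated series.

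\end{document}
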